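# A short proof of finite-population inference for cross-fitted treatment contrasts in stratified multistage surveys

Claude

*Autonomous unpublished manuscript*

## Abstract

Many surveys draw clusters without replacement inside strata and then subsample each cluster. For such designs, Karim (2026b) proved that the survey-weighted cross-fitted augmented inverse-probability-weighted estimator is asymptotically normal about a finite-population contrast, and that its ultimate-cluster interval is asymptotically conservative. That proof combines a design-based central limit theorem, established in three stratification regimes, with a stability property of the clusters left out of training. We prove the whole theorem without either ingredient. Given the labels of the sampled clusters, the linearized error is a sum of independent bounded terms, one for each cluster in the population. Two second-moment lemmas and the ordinary normal approximation for independent summands complete the argument. The proof needs no restriction on the stratification regime and allows sampling fractions up to one. It also shows that the interval is asymptotically exact for the super-population contrast at every sampling fraction.

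*Keywords:* Cross-fitting; Double machine learning; Finite population; Joint model–design inference; Stratified multistage sampling; Ultimate-cluster variance.

## 1 Introduction

**Survey setting and inferential target.** Consider a survey that selects primary sampling units (PSUs) by simple random sampling without replacement (SRS-WOR) in each stratum and then samples individuals inside them. An adjusted contrast between two groups can be estimated by a weighted average of the augmented inverse-probability-weighted (AIPW) score, with the outcome and propensity models fitted on other PSUs. There are two natural targets: the mean $\Psi_N$ of the true score over the realized population, and its mean $\Psi$ under the model that generated the population.

Theorem 1 of Karim (2026b) gives a normal limit about $\Psi_N$ when both population and sample are random. It also identifies what the usual standard error estimates. Its proof starts by holding the population fixed, which leaves the dependence among the selection indicators to be dealt with twice. The leading term requires a two-stage design central limit theorem (CLT), obtained for many small strata, for a few large strata and for their combination. The cross-fitting error requires a poststratified mean over the PSUs not used for training, which a property called complement stability then relates to the model mean.

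**Related work.** CLTs with the population held fixed go back to Hájek (1960) and, for stratified samples, to Bickel and Freedman (1984). Chauvet (2015) treats multistage samples by coupling. An et al. (2026) and Sinai et al. (2026) add fitted prediction models in the fixed-population framework. Cross-fitting under a joint model–design law is studied by Chiba and Morikawa (2026), without within-cluster outcome dependence, and by Dagdoug and Haziza (2026), for item nonresponse. Karim (2026a) treats a super-population target. Karim (2026c) treats one sampled PSU per stratum through a CLT over independent strata, and obtains coverage results for both targets in that design. We know of no proof of Theorem 1 of Karim (2026b) other than the original.

The devices we use are classical. An SRS-WOR sample from an independent and identically distributed population is again independent and identically distributed. Fuller (1975) used this for stratified cluster samples, and Rubin-Bleuer and Schiopu Kratina (2005, Propositions 4.2 and 4.3) justified it by conditioning on the sample labels. These are the closest antecedents of our argument. Splitting an error into independent sampled and unsampled parts belongs to the prediction approach (Royall, 1970; see also Fuller, 2009, Section 1.3). The bounds on the nuisance errors are those of Chernozhukov et al. (2018), applied to PSU totals. Korn and Graubard (1998) examined when omitting the finite-population correction gives a correct super-population variance.

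**Contribution and scope.** We show that these devices prove the full theorem. Conditioning on the sample labels makes all PSUs independent, including the unsampled ones that enter $\Psi_N$. No finite-population CLT is then needed, and held-out scores are centred directly at their model mean. It remains to show that the variance given the labels agrees asymptotically with the design variance that norms the theorem. One bound on a quadratic form proves this agreement and the consistency of the variance estimator together.

Section 2 gives the setting, Section 3 the results and Section 4 a comparison with the original proof. Section S1 contains the complete proofs, which use no result from the papers just discussed.

## 2 Framework, target, and estimator

The setting is that of Karim (2026b). All objects may depend on the number $m$ of sampled PSUs, and limits are taken as $m\to\infty$.

**Population generation.** The set $U$ of PSU labels is divided into strata $U_1,\dots,U_H$ of nonrandom sizes $M_h$, with $M=\sum_hM_h$. In any expression indexed by a PSU $k$, the letter $h$ denotes its stratum. PSU $k$ contains $n_k$ records $O_{ki}$ of the form $O=(C,A,Y)$, with covariates $C$, binary treatment $A$ and outcome $Y$. Dependence inside a PSU is unrestricted. Put $N=\sum_kn_k$ and $\nu=\mathbb EN$. The census mean and the size-weighted unit law are
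$$
\mathbb P_Na=\frac1N\sum_{k\in U}\sum_{i\le n_k}a(O_{ki}),\qquad
P_0a=\frac1\nu\,\mathbb E\sum_{k\in U}\sum_{i\le n_k}a(O_{ki}).
$$
Write $\|a\|^2=P_0a^2$. When $a$ is a fitted function, $P_0a$ and $\|a\|$ treat it as fixed.

**Sample selection.** Independently across strata, $s_h\subseteq U_h$ is an SRS-WOR sample of nonrandom size $m_h\ge2$. Put $s=\bigcup_hs_h$, $m=\sum_hm_h$, $f_h=m_h/M_h$ and $I_k=1\{k\in s\}$. The sample is split into a fixed number $V\ge2$ of folds $F_1,\dots,F_V$, each containing $m_h/V$ PSUs from stratum $h$.

The subsample $R_k\subseteq\{1,\dots,n_k\}$ is computed from the data of PSU $k$ and a randomizer specific to that PSU. Its inclusion probabilities satisfy $\pi_{i|k}\ge\delta_2>0$, and the weights are $w_{ki}=1/(f_h\pi_{i|k})$. The subsampling rule may be informative and may vary with $k$. We define $R_k$ for every $k\in U$, although it is observed only for $k\in s$.

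**Repeated-sampling frameworks.** Let $\mathcal F$ be the $\sigma$-field of the population. Let $\mathcal S$ be generated by the first-stage sample labels, the fold labels and the learners' random seeds. The fields $\mathcal F$ and $\mathcal S$ and the individual second-stage randomizers are mutually independent. Design moments are moments conditional on $\mathcal F$. Unconditional probabilities refer to the joint model–design law.

**Estimator and target.** For an outcome regression $Q$ and a propensity $g$, the AIPW score is
$$
\varphi(O;Q,g)=\Big\{\frac A{g(C)}-\frac{1-A}{1-g(C)}\Big\}\{Y-Q(A,C)\}+Q(1,C)-Q(0,C).
$$
Let $\varphi_0$ be the score at $Q_0(A,C)=\mathbb E_{P_0}(Y\mid A,C)$ and $g_0(C)=P_0(A=1\mid C)$. The targets are $\Psi_N=\mathbb P_N\varphi_0$ and $\Psi=P_0\varphi_0$.

The fits $(\widehat Q_{-v},\widehat g_{-v})$ use only the sampled PSUs outside $F_v$ and the seeds. Let $\varphi_v$ be the score at these fits, and let $v(k)$ be the fold of $k\in s$. With $\widehat N=\sum_{k\in s}\sum_{i\in R_k}w_{ki}$, the estimator and its centred PSU totals are
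$$
\widehat\psi_w=\frac1{\widehat N}\sum_{k\in s}\sum_{i\in R_k}w_{ki}\varphi_{v(k)}(O_{ki}),\qquad
z_k=\frac1{\widehat N}\sum_{i\in R_k}w_{ki}\{\varphi_{v(k)}(O_{ki})-\widehat\psi_w\}.
$$
For an array $u=(u_k)$ and for $J=s$ or $J=U$, put $J_h=J\cap U_h$, let $\bar u_h$ be the mean of $u$ over $J_h$, and define
$$
q_J(u)=\sum_h\frac{m_h}{|J_h|-1}\sum_{k\in J_h}(u_k-\bar u_h)^2
=\sum_h\frac{m_h}{|J_h|(|J_h|-1)}\sum_{\{k,l\}\subseteq J_h}(u_k-u_l)^2. \tag{1}
$$
The ultimate-cluster variance estimator is $\widehat{\mathrm{se}}_w^2=q_s(z)$.

**Two variance scales.** The census-referenced totals and their design means are
$$
\tilde z_k=\frac1N\sum_{i\in R_k}w_{ki}\{\varphi_0(O_{ki})-\Psi_N\},\qquad \zeta_k=\mathbb E(\tilde z_k\mid\mathcal F).
$$
The without-replacement variance of the linearized leading term and the with-replacement variance target are
$$
\sigma_{m,\mathrm{wor}}^2=\operatorname{Var}\Big(\sum_{k\in s}\tilde z_k\Bigm|\mathcal F\Big),\qquad
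\sigma_m^2=\mathbb E\{q_s(\tilde z)\mid\mathcal F\}.
$$
The between-PSU component $B_h$ is the stratum-$h$ term of $q_U(\zeta)$. The within-PSU component is $V_h=f_h\sum_{k\in U_h}\operatorname{Var}(\tilde z_k\mid\mathcal F)$. Put $\Delta_m=\sum_hf_hB_h$.

**Standing conditions.** For constants that do not depend on $m$:

1. the weights satisfy $w_{ki}\le C_wN/m$;
2. the cluster sizes satisfy $1\le n_k\le n_{\max}$;
3. $Y$ and the fits $\widehat Q_{-v}$ are uniformly bounded;
4. $g_0$ and the fits $\widehat g_{-v}$ take values in $[\delta,1-\delta]$, where $\delta>0$.

**Regularity conditions.** We make three further assumptions.

**Condition 1 (Stratified population model).** The PSUs are independent, and those in the same stratum have the same law.

**Condition 2 (Design nondegeneracy).** $m\sigma_{m,\mathrm{wor}}^2$ is bounded away from zero in probability.

**Condition 3 (Nuisance rates).** For each $v$, the errors $r_{Q,v}=\sum_{j=0}^1\|(\widehat Q_{-v}-Q_0)(j,\cdot)\|$ and $r_{g,v}=\|\widehat g_{-v}-g_0\|$ are $o_p(1)$, and $r_{Q,v}r_{g,v}=o_p(m^{-1/2})$.

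**Scope in brief.** The hypotheses of Karim (2026b, Theorem 1) imply ours. That theorem assumes the same population model, a positive almost-sure limit of $m\sigma_{m,\mathrm{wor}}^2$, and the rate $o_p(m^{-1/4})$ for each nuisance error. It also requires the $f_h$ to be bounded away from one, and all but a bounded number of the $m_h$ to be bounded. We use neither of these last two restrictions.

## 3 Main results

Parts (a)–(c) below, together with the case $m/M\to0$ of part (d), are the conclusions of Karim (2026b, Theorem 1).

**Theorem 1 (Cross-fitted cluster CLT and interval coverage).** *Under the standing conditions and Conditions 1–3, the following hold.*

*(a) Point CLT.*
$$
\frac{\widehat\psi_w-\Psi_N}{\sigma_{m,\mathrm{wor}}}\xrightarrow{d}\mathcal N(0,1).
$$
*If $m/M\to0$, then $\Psi_N-\Psi=o_p(\sigma_{m,\mathrm{wor}})$, so $\Psi$ may replace $\Psi_N$.*

*(b) Variance estimation. $\widehat{\mathrm{se}}_w^2/\sigma_m^2\xrightarrow{p}1$.*

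*(c) Conservativeness and calibration. For every population, $\sigma_m^2-\sigma_{m,\mathrm{wor}}^2=\Delta_m\ge0$. For $\gamma\in(0,1)$ and the standard normal quantile $c_\gamma=\Phi^{-1}(1-\gamma/2)$,*
$$
\liminf_m\Pr\big(|\widehat\psi_w-\Psi_N|\le c_\gamma\widehat{\mathrm{se}}_w\big)\ge1-\gamma .
$$
*Moreover, $\sigma_{m,\mathrm{wor}}/\sigma_m\xrightarrow{p}1$ if and only if $\Delta_m/\sigma_m^2\xrightarrow{p}0$. In that case $(\widehat\psi_w-\Psi_N)/\widehat{\mathrm{se}}_w\xrightarrow{d}\mathcal N(0,1)$. This case holds whenever $m/M\to0$.*

*(d) Super-population target. At any sampling fractions, $(\widehat\psi_w-\Psi)/\widehat{\mathrm{se}}_w\xrightarrow{d}\mathcal N(0,1)$.*

*Proof.* See Sections S1.1–S1.4.

*What this means for an analyst.* The interval that is conservative for $\Psi_N$ is asymptotically exact for $\Psi$. By Lemma 2 below, the gap $\Delta_m$ equals the variance of the linearization of $\Psi_N-\Psi$, up to $o_p(1/m)$. Karim (2026b, Section 3) observed this relation in simulations without deriving it.

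Although the proof conditions on the sample, it also gives a limit conditional on the population. This corollary is not needed for Theorem 1.

**Corollary 1 (Design-conditional limit).** *Under the same conditions,*
$$
\sup_t\Big|\Pr\Big(\frac{\widehat\psi_w-\Psi_N}{\sigma_{m,\mathrm{wor}}}\le t\Bigm|\mathcal F\Big)-\Phi(t)\Big|\xrightarrow{p}0 .
$$

*Proof.* See Section S1.5.

**Structure of the proof.** Lemma 1 writes $\widehat\psi_w-\Psi$ and $\Psi_N-\Psi$ as sums of PSU contributions that are independent given $\mathcal S$. Lemma 2 expresses $\widehat{\mathrm{se}}_w^2$, $\sigma_m^2$ and $\Delta_m$ through the variances of those contributions. A single normal approximation then covers both targets.

## 4 Discussion

**Main contribution.** The table shows what replaces each step of the original argument. The middle column follows the account in the main text of Karim (2026b, Sections 2 and 3); we did not have access to its supplement.

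| Step | Original proof | Present proof |
|---|---|---|
| Normal limit | Two-stage design CLT in three regimes | One sum of independent bounded variables |
| Cross-fitting error | Design centring at a poststratified complement mean, then complement stability | Conditional Chebyshev inequality |
| Variance estimator | Fixed-function design result, then passage to fitted scores | Two moments of the form (1) and the triangle inequality |

The simplification comes from using Condition 1 throughout. The original theorem assumes this model but does not use it for the leading term.

**Limitations.** Lemma 1 of Karim (2026b) is a model-free CLT for fixed functions, and parts of it cover other first-stage designs. That lemma is not part of the theorem, and we do not recover it. We also do not treat the separate corollary on targeted maximum likelihood estimation. Part (d) relies on the stratum counts $M_h$ being fixed, as they are in the definition of $\Psi$. Random counts add a between-strata variance that the ultimate-cluster estimator omits (Korn and Graubard, 1998).

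## Supplementary material

## S1 Proofs

Throughout, $K$ denotes a constant that does not depend on $m$ and may change between occurrences. The standing conditions give $|\varphi_0|,|\varphi_v|\le K$. Denominators below vanish only on events of probability tending to zero, where the ratios may be defined arbitrarily.

We use the Berry–Esseen inequality (Feller, 1971, Section XVI.5, Theorem 2) in the following form. If $W$ is a finite sum of independent variables, each bounded by $b$ in absolute value, with $\mathbb EW=0$ and $\operatorname{Var}W=\kappa^2>0$, then
$$
\sup_t|\Pr(W\le\kappa t)-\Phi(t)|\le12\,b/\kappa. \tag{S1}
$$

### S1.1 PSU totals

For a bounded function $a$ and $k\in U$, define the scaled true and estimated totals
$$
x_k(a)=\frac1{\nu f_h}\sum_{i\le n_k}a(O_{ki}),\qquad
y_k(a)=\frac1{\nu f_h}\sum_{i\in R_k}\frac{a(O_{ki})}{\pi_{i|k}} .
$$
For fixed $a$, the pairs $(x_k(a),y_k(a))$ are independent of one another and of $\mathcal S$, and $\mathbb E\{y_k(a)\mid\mathcal F\}=x_k(a)$.

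Both $N$ and $\nu$ lie in $[M,n_{\max}M]$, and $w_{ki}\ge1/f_h$. The weight bound therefore gives $1/(\nu f_h)\le K/m$. With the Cauchy–Schwarz inequality inside a PSU, this yields
$$
|x_k(a)|+|y_k(a)|\le\frac Km\sup|a|,\qquad y_k(a)^2\le\frac Km\,x_k(a^2). \tag{S2}
$$
By Condition 1, the law of $x_k(a)$ depends only on the stratum. Counting the PSUs of each stratum gives, for every possible sample and fold assignment,
$$
V\sum_{k\in F_v}\mathbb Ex_k(a)=\sum_{k\in s}\mathbb Ex_k(a)=\sum_{k\in U}f_h\,\mathbb Ex_k(a)=P_0a. \tag{S3}
$$
Put $D=\varphi_0-\Psi$, so that $P_0D=0$. Abbreviate $x_k=x_k(D)$ and $y_k=y_k(D)$, and for $k\in s$ put $e_k=y_k(\varphi_{v(k)}-\varphi_0)$.

### S1.2 Linearization

**Lemma 1.** *We have $\widehat N/\nu\xrightarrow{p}1$, $N/\nu\xrightarrow{p}1$, $\sum_{k\in s}e_k^2=o_p(1/m)$, and*
$$
\begin{aligned}
\widehat\psi_w-\Psi&=\sum_{k\in s}y_k+o_p(m^{-1/2})=O_p(m^{-1/2}),\\
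\Psi_N-\Psi&=\sum_{k\in U}f_hx_k+o_p(M^{-1/2})=O_p(M^{-1/2}).
\end{aligned}
$$

*Proof.* Fix $v$, and let $a$ be $1$, $D$ or $\varphi_v-\varphi_0$. Condition on $\mathcal S$ and on the data and subsamples of all PSUs outside $F_v$. This fixes $a$, while the PSUs in $F_v$ and their subsamples keep their product law. By (S2) and (S3), $\sum_{k\in F_v}y_k(a)$ is then a sum of independent terms whose means add up to $P_0a/V$ and whose second moments add up to at most $K\|a\|^2/m$. The Chebyshev and Markov inequalities give
$$
\sum_{k\in F_v}y_k(a)=\frac{P_0a}V+\frac{\|a\|}{\sqrt m}\,O_p(1),\qquad
\sum_{k\in F_v}y_k(a)^2=\frac{\|a\|^2}m\,O_p(1). \tag{S4}
$$
For $a=\varphi_v-\varphi_0$, the standing bounds give $\|a\|\le K(r_{Q,v}+r_{g,v})=o_p(1)$. Taking expectations under $P_0$ given $(A,C)$ and then given $C$ shows that
$$
P_0a=P_0\Big[(\widehat g_{-v}-g_0)\Big\{\frac{(\widehat Q_{-v}-Q_0)(1,\cdot)}{\widehat g_{-v}}+\frac{(\widehat Q_{-v}-Q_0)(0,\cdot)}{1-\widehat g_{-v}}\Big\}\Big],
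$$
so $|P_0a|\le r_{Q,v}r_{g,v}/\delta=o_p(m^{-1/2})$. Summing (S4) over the $V$ folds for the three choices of $a$ gives
$$
\frac{\widehat N}\nu=\sum_{k\in s}y_k(1)\xrightarrow{p}1,\quad
\sum_{k\in s}y_k=O_p(m^{-1/2}),\quad
\sum_{k\in s}e_k=o_p(m^{-1/2}),\quad
\sum_{k\in s}e_k^2=o_p(1/m).
$$
The first expansion follows from $\widehat\psi_w-\Psi=(\nu/\widehat N)\sum_{k\in s}(y_k+e_k)$.

For $a=1$ or $a=D$, the sum $\sum_{k\in U}f_hx_k(a)$ has mean $P_0a$ and consists of $M$ independent terms bounded by $K/M$. It therefore equals $P_0a+O_p(M^{-1/2})$. The remaining claims follow from $N/\nu=\sum_{k\in U}f_hx_k(1)$ and $\Psi_N-\Psi=(\nu/N)\sum_{k\in U}f_hx_k$. ∎

### S1.3 The variances

Using the unconditional variances of $x_k$ and $y_k$, define
$$
\tau^2=\sum_{k\in U}I_k\operatorname{Var}y_k,\qquad
d=\sum_{k\in U}f_h^2\operatorname{Var}x_k=\sum_{k\in s}f_h\operatorname{Var}x_k .
$$
The two forms of $d$ agree because $\operatorname{Var}x_k$ is constant within strata. Recall that under SRS-WOR, for distinct $k,l\in U_h$,
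$$
\mathbb E(I_kI_l)=\frac{m_h(m_h-1)}{M_h(M_h-1)},\qquad
\operatorname{Cov}(I_k,I_l)=-\frac{f_h(1-f_h)}{M_h-1}\le0. \tag{S5}
$$

**Lemma 2.** *The identity $\sigma_m^2-\sigma_{m,\mathrm{wor}}^2=\Delta_m$ holds, and $0\le\Delta_m\le K/M$. Moreover,*
$$
\widehat{\mathrm{se}}_w^2=\tau^2+o_p(1/m),\qquad \sigma_m^2=\tau^2+o_p(1/m),\qquad \Delta_m=d+o_p(1/m).
$$

*Proof.* **The exact identity.** This step is classical (Wolter, 2007, Section 2.4). Given $\mathcal F$, the errors $\tilde z_k-\zeta_k$ are centred, mutually independent and independent of $s$. Each $u_k^2$, $k\in s$, has coefficient one in $q_s(u)$. The errors therefore contribute $\sum_hV_h$ to each of $\sigma_m^2$ and $\sigma_{m,\mathrm{wor}}^2$. By (1) and (S5), the remaining contributions are, respectively,
$$
\mathbb E\{q_s(\zeta)\mid\mathcal F\}=\sum_hB_h,\qquad
\operatorname{Var}\Big(\sum_{k\in s}\zeta_k\Bigm|\mathcal F\Big)=\sum_h(1-f_h)B_h .
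$$
Their difference is $\Delta_m=q_U(\sqrt f\zeta)$, where $\sqrt fu$ denotes the array $(\sqrt{f_h}\,u_k)$.

By (1), $q_J^{1/2}$ is a seminorm. Since $|J_h|\ge2$,
$$
q_J(u)\le2\sum_h\frac{m_h}{|J_h|}\sum_{k\in J_h}u_k^2\le2m\max_{k\in J}u_k^2. \tag{S6}
$$
As $|f_h\zeta_k|\le K/M$, the first inequality gives $\Delta_m\le K/M$.

**Concentration.** Let $(J,u)$ be $(s,y)$ or $(U,\sqrt fx)$, and condition on $\mathcal S$. The $u_k$ are independent, are bounded by $K/m$, and have equal means within each stratum. Thus $\mathbb E(u_k-u_l)^2=\operatorname{Var}u_k+\operatorname{Var}u_l$ in (1), and $q_J(u)$ has conditional mean
$$
\sum_h\frac{m_h}{|J_h|}\sum_{k\in J_h}\operatorname{Var}u_k .
$$
This is $\tau^2$ in the first case and $d$ in the second.

Two squared differences in (1) are independent unless their index pairs overlap. Stratum $h$ has at most $|J_h|^3$ ordered couples of overlapping pairs, each with covariance at most $K/m^4$. Since $|J_h|\ge m_h$, the conditional variance of $q_J(u)$ is at most $K\sum_hm_h^2/(|J_h|m^4)\le K/m^3$. Hence
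$$
q_s(y)=\tau^2+O_p(m^{-3/2}),\qquad q_U(\sqrt fx)=d+O_p(m^{-3/2}). \tag{S7}
$$

**Substitution.** The definitions give
$$
\begin{aligned}
z_k&=(\nu/\widehat N)\{y_k+e_k-(\widehat\psi_w-\Psi)\,y_k(1)\},\\
\tilde z_k&=(\nu/N)\{y_k-(\Psi_N-\Psi)\,y_k(1)\},\\
\zeta_k&=(\nu/N)\{x_k-(\Psi_N-\Psi)\,x_k(1)\}.
\end{aligned}
$$
By Lemma 1 and (S2), the differences $z_k-y_k-e_k$, $\tilde z_k-y_k$ and $\zeta_k-x_k$ are $o_p(1/m)$ uniformly in $k$. Also $q_s(e)\le2\sum_{k\in s}e_k^2=o_p(1/m)$. It follows from (S6) that $q_s(z-y)$, $q_s(\tilde z-y)$ and $q_U(\sqrt f\zeta-\sqrt fx)$ are $o_p(1/m)$, while $q_s(y)$ and $q_U(\sqrt fx)$ are at most $K/m$. The triangle inequality for $q_J^{1/2}$ and (S7) now give
$$
q_s(z)=\tau^2+o_p(1/m),\qquad q_s(\tilde z)=\tau^2+o_p(1/m),\qquad \Delta_m=d+o_p(1/m).
$$

It remains to pass from $q_s(\tilde z)$ to its design expectation $\sigma_m^2$. The variable $\tau^2$ is a linear combination of the nonpositively correlated $I_k$, with coefficients in $[0,K/m^2]$. Therefore $\operatorname{Var}(\tau^2)\le Km^{-4}\sum_k\operatorname{Var}I_k\le K/m^3$, and $m\{q_s(\tilde z)-\mathbb E\tau^2\}\xrightarrow{p}0$. This variable is uniformly bounded, by (S6) and $|\tilde z_k|\le K/m$, so it tends to zero in $L^1$. So does its conditional expectation given $\mathcal F$, which is $m(\sigma_m^2-\mathbb E\tau^2)$. Thus $\sigma_m^2=\mathbb E\tau^2+o_p(1/m)=\tau^2+o_p(1/m)$. ∎

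### S1.4 Proof of Theorem 1

For $\lambda\in\{0,1\}$, put
$$
W_\lambda=\sum_{k\in U}(I_ky_k-\lambda f_hx_k).
$$
Since $M\ge m$, Lemma 1 gives
$$
\widehat\psi_w-\Psi=W_0+o_p(m^{-1/2}),\qquad \widehat\psi_w-\Psi_N=W_1+o_p(m^{-1/2}). \tag{S8}
$$
Given $\mathcal S$, the terms of $W_\lambda$ are independent and bounded by $K/m$, and their sum has mean zero by (S3). Because $\operatorname{Cov}(y_k,x_k)=\operatorname{Var}x_k$, the two forms of $d$ give
$$
\kappa_\lambda^2:=\operatorname{Var}(W_\lambda\mid\mathcal S)=\tau^2-2\lambda d+\lambda^2d=\tau^2-\lambda d .
$$
By Lemma 2, $\kappa_1^2=\sigma_{m,\mathrm{wor}}^2+o_p(1/m)$, and both $\kappa_0^2$ and $\widehat{\mathrm{se}}_w^2$ equal $\sigma_m^2+o_p(1/m)$. Condition 2 and $\sigma_m\ge\sigma_{m,\mathrm{wor}}$ then give
$$
\frac{\kappa_1}{\sigma_{m,\mathrm{wor}}}\xrightarrow{p}1,\qquad
\frac{\kappa_0}{\sigma_m}\xrightarrow{p}1,\qquad
\frac{\widehat{\mathrm{se}}_w}{\sigma_m}\xrightarrow{p}1,\qquad
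\frac1{\kappa_\lambda}=O_p(m^{1/2}). \tag{S9}
$$
This proves (b). Applying (S1) conditionally on $\mathcal S$ gives
$$
\sup_t|\Pr(W_\lambda\le\kappa_\lambda t\mid\mathcal S)-\Phi(t)|\le\min\Big\{1,\frac K{m\kappa_\lambda}\Big\}\xrightarrow{p}0 .
$$
Taking expectations shows that $W_\lambda/\kappa_\lambda\xrightarrow{d}\mathcal N(0,1)$. By (S8), (S9) and Slutsky's theorem, the case $\lambda=1$ is the limit in (a), and the case $\lambda=0$ is (d). If $m/M\to0$, Lemma 1 and Condition 2 give $\Psi_N-\Psi=O_p(M^{-1/2})=o_p(\sigma_{m,\mathrm{wor}})$, which completes (a).

The identity in (c) is in Lemma 2. Put $Z=(\widehat\psi_w-\Psi_N)/\sigma_{m,\mathrm{wor}}$. Since $\sigma_{m,\mathrm{wor}}\le\sigma_m$, the interval covers $\Psi_N$ whenever $|Z|\le c_\gamma\widehat{\mathrm{se}}_w/\sigma_m$. By (a) and (b), the probability of this event tends to $1-\gamma$. The calibration criterion follows from $\sigma_{m,\mathrm{wor}}^2/\sigma_m^2=1-\Delta_m/\sigma_m^2$, and the studentized limit then follows from (a) and (b). Finally, $\Delta_m\le K/M$ and Condition 2 give $\Delta_m/\sigma_m^2=O_p(m/M)$, so the criterion holds when $m/M\to0$. ∎

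### S1.5 Proof of Corollary 1

We use the two-copy argument of Hoeffding (1952). Repeat the sampling and fitting on the same population with independent randomness, and mark the second copy by primes. Since $y_k$ and $y_k'$ are independent given $\mathcal F$, we have $\operatorname{Cov}(y_k,y_k')=\operatorname{Var}x_k$. Using $\sum_{k\in U_h}(I_k-f_h)=0$, we obtain
$$
\operatorname{Cov}(W_1,W_1'\mid\mathcal S,\mathcal S')=\sum_{k\in U}(I_k-f_h)(I_k'-f_h)\operatorname{Var}x_k=\sum_{k\in s'}(I_k-f_h)\operatorname{Var}x_k .
$$
Given $\mathcal S'$, the last sum has mean zero and, by (S5), variance at most $K/m^3$. It is therefore $o_p(1/m)$.

Let $\alpha^2+\beta^2=1$. Given $(\mathcal S,\mathcal S')$, the variable $\alpha W_1+\beta W_1'$ is a centred sum of independent terms bounded by $K/m$, with variance $\sigma_{m,\mathrm{wor}}^2+o_p(1/m)$. As in Section S1.4, $\alpha Z+\beta Z'\xrightarrow{d}\mathcal N(0,1)$. By the Cramér–Wold device, $(Z,Z')$ converges in law to a pair of independent standard normal variables.

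Put $G(t)=\Pr(Z\le t\mid\mathcal F)$. Then $\mathbb EG(t)\to\Phi(t)$ and $\mathbb E\{G(t)^2\}=\Pr(Z\le t,Z'\le t)\to\Phi(t)^2$, so $G(t)\to\Phi(t)$ in $L^2$ for each $t$. Monotonicity of $G$ and continuity of $\Phi$ give uniform convergence in probability. ∎
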